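# A Cube-Root Law for Learning Attribute Labels from Unlabeled Image Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribute-guided generators are trained on images labeled with $m$ causally related binary attributes. Recent work proposes clustering as a way to dispense with the labels. We determine the cost of doing so under three assumptions: each attribute combination forms a separate, known cluster; the causal graph has bounded degree; and its conditional log-odds are independent draws from a Lipschitz density with bounded support. The generator is an arbitrary diffeomorphism.

With $n$ unlabeled and $k$ labeled images, the best expected labeling accuracy against a worst-case generator, up to symmetries of the causal model, is

$$\Phi\!\left(\frac{\log\max\{1,k,n^{1/3}\}-\mathsf h m}{\sqrt{\mathsf v m}}\right)+O\!\left(\frac{\log m}{\sqrt m}\right).$$

Here $\Phi$ is the normal distribution function, and $\mathsf hm$ and $\mathsf vm$ are the mean and variance of a label's negative log-probability. Thus $n$ unlabeled images are worth $n^{1/3}$ labeled ones. No learner does better, even if it is told the graph and its parameters. An exhaustive-search learner that is told neither attains the bound.

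## 1 Introduction

Controllable generation requires knowing which images carry which attributes. The paper *Attribute-Guided Image Generation with Causally Disentangled Representation*, cited below as [AG], obtains this information from labels. It runs causal discovery on the labels, and its identifiability theorem assumes that they are observed. Its Appendix B suggests removing them by clustering the images and estimating the attributes of each cluster, and leaves this for future work.

The suggestion raises two difficulties.

First, an unrestricted generator can place the clusters anywhere, so their positions say nothing about their attributes. Only their frequencies are informative, and exponentially many clusters have almost the same frequency.

Second, the learner must choose among $(2^m)!$ labelings while also fitting a causal graph. This freedom might allow a wrong model to explain noisy frequencies.

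**Our Contribution.** For known separated clusters, bounded degree and random conditional probabilities, we show that the first difficulty alone determines the learning curve.

- **A lower bound.** Up to polynomial factors in $m$ and a set of vanishing mass, clusters of probability below $n^{-1/3}$ cannot be labeled from $n$ unlabeled images.
- **A matching learner.** With the same qualifications, the simplest causal model that fits the counts labels the heavier clusters correctly, up to symmetries.
- **A bound for single attributes.** Below the threshold, each attribute is mispredicted with constant probability. For independent attributes, nothing improves asymptotically on a constant guess.

If $H=\mathsf hm$ is the expected entropy of the labels, then removing the labels raises the required sample size from $e^{H+O(\sqrt m)}$ to $e^{3H+O(\sqrt m)}$.

## 2 Related Work

**Factorial Codes.** Barlow et al. (1989) asked how to assign binary words to discrete states so as to make the bits independent. The closest work to ours is Painsky et al. (2016, Section III-B), who recover independent bits from the exact sorted probabilities. They point out that their procedure is not robust to estimation error. We find the optimal sample size for this task and allow an unknown causal graph.

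**Causal Representation Learning.** Kivva et al. (2021), Lee & Gu (2025) and Zhang et al. (2026) identify discrete latent graphs by restricting how the observed coordinates depend on the latents. Lee et al. (2026) give finite-sample guarantees for linear mixing with interventions. These results do not cover an unrestricted generator observed in one environment.

**Symmetries of Discrete Models.** Sei et al. (2009) study state permutations that preserve a hierarchical model by testing them on a generic element. Our Lemma 6(ii) is a noisy, local version of that idea. Duarte et al. (2021) compare models through the linear factors of their maximum likelihood estimators. For a directed acyclic graph (DAG), the exponents of these factors are essentially the standard imset of Studený (2005). We use both ideas. The term "surrounded" comes from Varıcı et al. (2023).

**The Value of Unlabeled Data.** Castelli & Cover (1996) compare labeled and unlabeled samples in two-class mixtures. The scale $n^{1/3}$ is familiar from competitive distribution estimation (Orlitsky & Suresh, 2015). Our analysis of nearly equal log-probabilities is in the spirit of local random energy results (Borgs et al., 2009).

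## 3 Learning Attributes from Clusters

### 3.1 Model and Accuracy

**Data generating process.** As in [AG], a label $T\in\{0,1\}^m$ produces an image through

$$\mathbf z_i=f_i^{T_i}(\epsilon_i),\qquad \mathbf x=g(\mathbf z_c,\mathbf z_1,\dots,\mathbf z_m).$$

The scalar noises $\epsilon_i$ and the content $\mathbf z_c$ have smooth positive densities and are independent of each other and of $T$. Each $f_i^b$ is a diffeomorphism onto an interval, and $g$ is a diffeomorphism onto a closed submanifold.

Call the generator *separated* if, for each $i$, the ranges of $f_i^0$ and $f_i^1$ have disjoint closures. This idealizes labels that are functions of the image, such as classifier outputs. The support of $\mathbf x$ then has a set $\Omega$ of $2^m$ connected components, the *clusters*. An unknown bijection $\pi:\{0,1\}^m\to\Omega$ sends labels to clusters.

The law $p$ of $T$ belongs to $\mathcal M(G)$, the set of positive distributions that factorize over a DAG $G$. We write

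$$p(T_j=1\mid T_{\mathrm{pa}(j)}=c)=\theta(u_{j,c}),\qquad \theta(u)=1/(1+e^{-u}).$$

The *family* of $j$ is $\mathrm{fa}(j)=\{j\}\cup\mathrm{pa}(j)$.

**Accuracy.** A learner is given $\Omega$, together with $n$ unlabeled and $k$ labeled independent images. It returns a bijection $\lambda:\Omega\to\{0,1\}^m$. This tells a conditional generator which cluster to draw from for each requested label.

A permutation $\gamma$ of $\{0,1\}^m$ is *admissible, with target $G'$*, if $G'$ is a DAG and

$$\mathcal M(G)=\{q\circ\gamma:q\in\mathcal M(G')\}.$$

Such a permutation describes the same causal model in other coordinates. With $\Gamma$ the set of admissible permutations, define

$$\mathrm{Acc}=\max_{\gamma\in\Gamma}\ p\{t:\lambda(\pi(t))=\gamma(t)\}.$$

Call attribute $i$ *surrounded* if, in some DAG Markov equivalent to $G$, a parent $j$ of $i$ is also a parent of every child of $i$. Replacing $T_i$ by $T_i\oplus T_j$ is then admissible. In the age and eyeglasses example of [AG], this reverses the polarity of the column $E\mid A=1$. Lemma 3 shows that admissible permutations preserve the Markov equivalence class and every unsurrounded attribute, up to names and polarities.

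### 3.2 Estimation Without Labels

The learner knows a degree bound $\Delta$ and a bound $B$ on the log-odds. Let $n_\omega$ count the unlabeled images in cluster $\omega$.

**Step 1: List the fits.** A *fit* consists of a bijection $\lambda$, a DAG $G'$ of degree at most $\Delta$, and a distribution $q\in\mathcal M(G')$ with log-odds in $[-B,B]$, such that

$$\left|\sqrt{q(\lambda(\omega))}-\sqrt{n_\omega/n}\right|\le m/\sqrt n\qquad\text{for all }\omega.$$

**Step 2: Choose the simplest.** Let $K(G')$ be the collection of sets contained in a family of $G'$. Return a fit minimizing $|K(G')|$, breaking ties by the number of parameters $\dim\mathcal M(G')$. If there is no fit, return anything.

### 3.3 The Cube-Root Law

**Theorem 1 (Informal).** *Assume known separated clusters, bounded degree, and independent log-odds drawn from a Lipschitz density with bounded support. Against a worst-case generator, the optimal expected accuracy is*

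$$\mathbb E\,p\{t:p(t)\ge 1/N\}+o(1),\qquad N=\max\{1,k,n^{1/3}\}.$$

The exponent has a simple explanation. At most about $N$ clusters have probability near $1/N$. When they carry appreciable mass, their relative spacing is about $1/N$. Their frequencies have relative error $\sqrt{N/n}$, and the two scales meet at $n=N^3$.

The main work is to show that the unknown graph and parameters cost nothing more. Only subexponentially many clusters are nearly as probable as the mode. Short approximate relations among their log-probabilities are therefore exact. Low-degree polynomial identities then extend this local information to the whole cube.

**Theorem 2 (Informal).** *Under the same assumptions, when the optimal accuracy tends to zero, no learner predicts an individual attribute asymptotically better than it can be predicted from the other attributes.*

Appendix A gives the formal statements.

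## 4 Limitations, Discussion, and Conclusion

The upper bound assumes perfect clustering and random conditional probabilities, and its learner uses exhaustive search. It recovers labels and the graph, but not the position of $\mathbf z_i$ within its interval. The lower bounds use generators that rearrange clusters freely, so they do not apply to architectures that forbid this. We report no experiments.

Within this model, the clustering proposal of [AG] works, and it cubes the required sample size. No training objective or causal discovery method can improve the exponent, since the lower bound already gives the learner the true graph and parameters.

## References

- [AG] *Attribute-Guided Image Generation with Causally Disentangled Representation.* Manuscript.
- Barlow, Kaushal & Mitchison (1989). Finding minimum entropy codes. *Neural Computation.*
- Borgs, Chayes, Mertens & Nair (2009). Proof of the local REM conjecture for number partitioning I. *Random Structures & Algorithms.*
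- Brudnyi & Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izvestiya.*
- Castelli & Cover (1996). The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Trans. Inf. Theory.*
- Duarte, Marigliano & Sturmfels (2021). Discrete statistical models with rational maximum likelihood estimator. arXiv:1903.06110.
- Kivva, Rajendran, Ravikumar & Aragam (2021). Learning latent causal graphs via mixture oracles. arXiv:2106.15563.
- Lee & Gu (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.
- Lee, Jin & Aragam (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Nisan & Szegedy (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity.*
- Orlitsky & Suresh (2015). Competitive distribution estimation: Why is Good–Turing good. *NeurIPS.*
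- Painsky, Rosset & Feder (2016). Generalized independent component analysis over finite alphabets. arXiv:1508.04934.
- Sei, Aoki & Takemura (2009). Perturbation method for determining the group of invariance of hierarchical models. arXiv:0808.2725.
- Studený (2005). *Probabilistic Conditional Independence Structures.* Springer.
- Varıcı, Acartürk, Shanmugam, Kumar & Tajer (2023). Score-based causal representation learning with interventions. Preprint.
- Verma & Pearl (1990). Equivalence and synthesis of causal models. *UAI.*
- Zhang, Wang & Gu (2026). Discrete causal representation learning. arXiv:2603.25017.

# Appendix

## Summary of the Appendix

- Section A states the theorems and proves two basic estimates.
- Section B describes the admissible permutations.
- Section C proves the lower bounds.
- Section D proves the upper bound.

## A Formal Statements

We assume the following.

- **H1 (Clusters).** The generator is separated, and the learner is given $\Omega$.
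- **H2 (Degree).** Every node of $G$ has at most $\Delta$ neighbors.
- **H3 (Random mechanisms).** The $u_{j,c}$ are independent with a common density $\rho$ that is Lipschitz on $\mathbb R$ and vanishes outside $[-B,B]$.

Draw $u\sim\rho$. Let $X$ equal $-\log\theta(u)$ with probability $\theta(u)$, and $-\log\theta(-u)$ otherwise. Put

$$\mathsf h=\mathbb EX,\qquad \mathsf v=\operatorname{Var}X>0,\qquad \mathsf a(N)=\Phi\!\left(\frac{\log N-\mathsf hm}{\sqrt{\mathsf vm}}\right).$$

All constants depend only on $\Delta$, $B$ and $\rho$, and we may assume that $m$ is large. Expectations include the draw of $p$. The *random generator* is the one in Lemma 4 with $\pi$ uniform and independent of $p$.

**Theorem 1 (Formal).** *Assume H1–H3, and let $N=\max\{1,k,n^{1/3}\}$.*

*(a) Under the random generator, every learner, even one given $G$ and $p$, has*
$$\mathbb E\,\mathrm{Acc}\le\mathsf a(N)+C\log m/\sqrt m.$$

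*(b) Some learner given only $\Omega$, $\Delta$, $B$ and the data has, for every separated generator,*
$$\mathbb E\,\mathrm{Acc}\ge\mathsf a(N)-C\log m/\sqrt m.$$
*For $k=0$ this is the learner of Section 3.2. Its graph is Markov equivalent to $G$, after renaming nodes, with probability at least $\mathsf a(N)-C\log m/\sqrt m$.*

Let $t^i$ denote $t$ with bit $i$ flipped, and set $d=\Delta+1$. The Bayes error for predicting $T_i$ from the other attributes is

$$e_i=\sum_{t:t_i=0}\min\{p(t),p(t^i)\}\ \ge\ \frac1{1+e^{Bd}}.$$

For independent attributes, this is the error of the best constant guess.

**Theorem 2 (Formal).** *In the setting of Theorem 1(a), let the learner return any $m$ functions $c_j:\Omega\to\{0,1\}$. For every attribute $i$,*

$$\mathbb E\min_{j\le m,\ b\in\{0,1\}}p\{t:c_j(\pi(t))\oplus b\ne t_i\}\ \ge\ \mathbb Ee_i-\mathsf a(N)-Cm^{-1/4}.$$

Write $\ell=\log p$. Its values lie in $[m\log\theta(-B),\,m\log\theta(B)]$. Flipping one bit affects at most $d$ factors of $p$, so it changes $\ell$ by at most $Bd$.

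Let $V$ be the span of the monomials $t^S=\prod_{i\in S}t_i$ with $S\in K(G)$. Equivalently, $V$ is spanned by the indicators of the events $\{t_{\mathrm{fa}(j)}=c\}$. It contains $\ell$, and its members have degree at most $d$.

**Lemma 1.** *For $N\ge1$ and $m^{-8}\le z\le m^8$,*
$$\mathbb E\,p\{t:p(t)\ge z/N\}=\mathsf a(N)+O(\log m/\sqrt m).$$

*Proof.* Generate $T$ in topological order. The log-odds used at each node is a fresh draw from $\rho$. Hence $-\ell(T)$ is a sum of $m$ independent copies of the bounded variable $X$. Apply the Berry–Esseen theorem and the Lipschitz continuity of $\Phi$. ∎

**Lemma 2.** *Let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, and put $W(t)=p(t)\chi(\ell(t))$. For bounded $\zeta$ supported in $[-a,a]$,*

$$\Big|\mathbb E\sum_{t\ne s}W(t)W(s)\,\zeta(\ell(t)-\ell(s))\Big|\le C\Big(\Big|\int\zeta\Big|+a\|\zeta\|_1\Big).$$

*Proof.* At the first node in topological order where $t$ and $s$ differ, they use the same log-odds $u$. Fix all other log-odds. Since $\log\theta(u)-\log\theta(-u)=u$, we have $\ell(t)-\ell(s)=\pm u+\text{const}$.

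As $u$ ranges over $[-B,B]$, the values $p(t)$ and $p(s)$ vary by bounded factors. So the supremum and the Lipschitz constant of $u\mapsto\rho(u)W(t)W(s)$ are at most $C\,\mathbb E_u[p(t)p(s)]$. Integrate this function against $\zeta(\pm u+\text{const})$, comparing it with its value where the argument of $\zeta$ is zero. Then sum over $t,s$. ∎

## B Admissible Permutations

Define

$$w(S)=\#\{j:\mathrm{fa}(j)=S\}-\#\{j:\mathrm{pa}(j)=S\},\qquad Z_S(t)=\{s:s_S=t_S\}.$$

For a positive vector $P$, the log-likelihood $\sum_tP(t)\log\nu(t)$ is strictly concave in the conditional probabilities of $\nu\in\mathcal M(G)$. Its unique critical point, and maximizer, is

$$\Pi(P)(t)=\prod_jP(t_j\mid t_{\mathrm{pa}(j)})=\prod_SP(Z_S(t))^{w(S)}.\tag{1}$$

Let $w'$ be the function $w$ of another DAG $G'$. On the model $\mathcal M'=\{q\circ\gamma:q\in\mathcal M(G')\}$, the maximizer is

$$\Pi'(P)(t)=\prod_SP\big(\gamma^{-1}Z_S(\gamma t)\big)^{w'(S)}.\tag{2}$$

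Both expressions are homogeneous of degree zero in $P$.

We use two published facts. DAGs are Markov equivalent exactly when they have the same skeleton and unshielded colliders (Verma & Pearl, 1990). A Boolean function of real degree at most $d$ depends on at most $J=d2^{d-1}$ variables (Nisan & Szegedy, 1994).

**Lemma 3.** *We have $\log|\Gamma|=O(m\log m)$. If $\gamma$ is admissible with target $G'$, there is a node permutation $\sigma$ such that $\sigma(G)$ is Markov equivalent to $G'$ and, for every unsurrounded $i$, the function $\gamma_{\sigma(i)}(t)$ is $t_i$ or $1-t_i$.*

*Proof.* **Counting.** The product distribution in which only bit $a$ is biased lies in $\mathcal M(G')$. Composing it with $\gamma$ and taking logarithms shows that $\gamma_a\in V$. There are therefore at most $m^J2^{2^J}$ choices for each coordinate $\gamma_a$.

**The graph.** The maps (1) and (2) coincide. Fix $t$. Unique factorization gives a bijection $S\mapsto S'$ between the supports of $w$ and $w'$, with $w'(S')=w(S)$ and $\gamma Z_S(t)=Z_{S'}(\gamma t)$.

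An intersection of sets $Z_S(t)$ has size $2^{m-|\bigcup S|}$. So corresponding subfamilies have unions of equal size. By inclusion–exclusion, corresponding regions of the two Venn diagrams have equal size. Hence some node permutation $\sigma_t$ sends each $S$ to $S'$, and thus carries $w$ to $w'$.

For any set $A$,
$$\sum_{S\supseteq A}w(S)=\#\{j\in A:A\subseteq\mathrm{fa}(j)\}.$$
Taking $|A|=2$ recovers the skeleton, and taking $|A|=3$ then recovers the unshielded colliders. So $\sigma_t(G)$ and $G'$ are Markov equivalent.

**The attributes.** Say that $i$ is *tied* to $j\ne i$ if every set in the support of $w$ that contains $i$ also contains $j$. Let $U$ and $U'$ be the sets of untied nodes of $G$ and $G'$. Then $\sigma_t(U)=U'$ for every $t$.

We have $t^i\in Z_S(t)$ whenever $i\notin S$. Hence $\gamma(t^i)$ can differ from $\gamma(t)$ at $\sigma_t(l)$ only if $l=i$ or $l$ is tied to $i$. It follows that $\gamma$ induces a surjection, and so a bijection, $\{0,1\}^U\to\{0,1\}^{U'}$ that sends edges to edges. Such a map permutes and flips coordinates. Its permutation is $\sigma_t|_U$ for every $t$.

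It remains to show that a node $i$ tied to $j$ is surrounded. For each node $l$, draw an arrow from the set $\mathrm{pa}(l)$ to the set $\mathrm{fa}(l)$. On $\mathcal R=\{S:i\in S,\ j\notin S\}$, in-degrees equal out-degrees. Only the arrow of $i$ can enter $\mathcal R$, and only that of $j$ can leave it.

If no arrow meets $\mathcal R$, then $j$ is a parent of $i$ and of all its children. Otherwise the arrows meeting $\mathcal R$ form a single path. Their nodes form a complete subgraph containing $i$ and $j$, with common outside parents $\mathrm{pa}(i)$. Reorder this subgraph with $j$ first. No cycle arises, because $\mathrm{pa}(i)$ contains no descendant of the subgraph. The function $w$ is unchanged by telescoping, and now no arrow meets $\mathcal R$. ∎

## C Proof of the Lower Bounds

**Lemma 4.** *For $m\ge2$, there is a family of separated generators with the same clusters and the same within-cluster distributions that realizes every bijection $\pi$.*

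*Proof.* Take standard Gaussian noise, $f_i^0=\Phi$ and $f_i^1=\Phi+2$. Given $T=t$, the attribute latents are uniform on the box $[0,1]^m+2t$.

Any permutation of these boxes by translations extends to a diffeomorphism of $\mathbb R^m$. To construct it, contract the boxes about their centers. Move the small boxes one at a time to spare positions, and then to their destinations, along paths avoiding the others. Finally expand them. Each move is the flow of a compactly supported vector field. Precompose a fixed $g$ with these diffeomorphisms. ∎

These generators can also be made to satisfy assumptions A1–A4 of [AG]. Reparametrize each latent by a diffeomorphism that is the identity on $[0,1]$ and has positive second derivative on $[2,3]$, and absorb its inverse into $g$.

In this family, an unlabeled image carries no information about $\pi$ beyond its cluster. Set

$$\delta=m^{-4}/N,\qquad \tau=m^{-7}/N.$$

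Call $t$ *light* if $p(t)<\tau$. A *block* is a set of at most $m$ light labels whose values of $\ell$ lie within $\delta$ of each other.

**Lemma 5.** *Fix $p$ and a collection of disjoint blocks. Reveal the data, the set $\pi(\mathcal B)$ for each block $\mathcal B$, and $\pi$ outside the blocks. The restrictions of $\pi$ to the blocks are then conditionally independent. Each block is, with probability at least $1-4/m$,* quiet*: the posterior probabilities of all its assignments are within a factor $e^{1/m}$ of each other.*

*Proof.* The prior and the likelihood both factorize over blocks. A given block contains a labeled image with probability at most $km\tau\le1/m$.

Let $D$ be the difference between the largest and smallest unlabeled counts in the block. The binomial variance bound and $n\le N^3$ give

$$\mathbb ED\le2m\sqrt{n\tau}+n\tau\delta\le3mN.$$

The unlabeled log-likelihood ratio of two assignments $\omega\mapsto t_\omega$ and $\omega\mapsto t'_\omega$ is $\sum_\omega n_\omega(\ell(t_\omega)-\ell(t'_\omega))$. Subtracting the smallest count from every $n_\omega$ leaves this sum unchanged. Its absolute value is therefore at most $m\delta D$. Markov's inequality gives $\Pr(m\delta D>1/m)\le3/m$. ∎

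We will also take the best of $M$ guesses. The score of each guess is a sum of conditionally independent terms in $[0,p(\mathcal B)]$, one per block. By Hoeffding's lemma, the expected largest deviation of a score from its conditional mean is at most

$$\Big(\log(2M)\sum_{\mathcal B}p(\mathcal B)^2\Big)^{1/2}\le\big(\log(2M)\,m\,\theta(B)^m\big)^{1/2}.\tag{3}$$

This is exponentially small when $\log M=O(m\log m)$. For randomized learners, we condition on their randomness as well.

### Proof of Theorem 1(a)

Cut the range of $\ell$ into $O(m/\delta)$ intervals of length $\delta$. Within each interval, group the light labels into blocks of exactly $m$. The leftover light labels have total mass $O(m^2\tau/\delta)=O(1/m)$. Blocks that are not quiet have expected total mass at most $4/m$.

Fix $\gamma\in\Gamma$. A label $t$ counts as correct only if $\pi(t)=\lambda^{-1}(\gamma t)$. In a quiet block, this has conditional probability at most $e/m$. By (3) and Lemma 3, maximizing over $\gamma$ adds an exponentially small amount. Hence

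$$\mathbb E[\mathrm{Acc}\mid p]\le p\{t:p(t)\ge\tau\}+O(1/m).$$

Lemma 1 completes the proof. ∎

### Proof of Theorem 2

We will pair labels that have opposite values of bit $i$ and nearly equal probabilities.

Let $\mu_b$ be the measure on $\mathbb R$ that puts mass $p(t)$ at $\ell(t)$ for each $t$ with $t_i=b$. Let $\kappa_a$ be the uniform density on $[0,a]$, and set $\delta_0=m^{-2}$. The smoothed measures below have support of length $O(m)$. Their $L^1$ norms are thus at most $C\sqrt m$ times their $L^2$ norms.

**Step 1: Overlap at scale $\delta_0$.** Split $\mu_b=\sum_c\mu_{b,c}$ according to the value $c$ of the Markov blanket of $i$. There are boundedly many values. Flipping bit $i$ shows that $\mu_{1,c}$ is $e^{\alpha_c}$ times the translate of $\mu_{0,c}$ by some $\alpha_c\in[-Bd,Bd]$. Also,

$$e_i=\sum_c\min\{1,e^{\alpha_c}\}\,\mu_{0,c}(\mathbb R).$$

We claim that the Fourier transform satisfies, for some constant $c_0>0$,

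$$\mathbb E|\hat\mu_{0,c}(\xi)|^2\le(1-c_0\min\{1,\xi^2\})^m.\tag{4}$$

Since different nodes have independent log-odds, the left side is at most

$$\sum_{t,s}\prod_j\Big|\mathbb E\big[p(t_j\mid t_{\mathrm{pa}(j)})^{1+\mathrm i\xi}\,p(s_j\mid s_{\mathrm{pa}(j)})^{1-\mathrm i\xi}\big]\Big|.$$

Fix the parent values at node $j$. The four factors indexed by $(t_j,s_j)$ are bounded by their values at $\xi=0$, which sum to one. The factor for $(1,0)$ is a positive constant times the modulus of a characteristic function. The variable concerned is $\log\theta(u)-\log\theta(-u')$, reweighted by $\theta(u)\theta(-u')$, where $u'$ is either $u$ or an independent copy.

In both cases this variable has a density, so the modulus is at most $1-c_1\min\{1,\xi^2\}$ for some $c_1>0$. Summing over the nodes in reverse topological order proves (4).

Let $\mu'_{0,c}$ be the translate of $\mu_{0,c}$ by $\alpha_c$. Plancherel's theorem and (4) give

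$$\mathbb E\|(\mu_{0,c}-\mu'_{0,c})*\kappa_{\delta_0}\|_2^2\le C\int_{-1}^1\xi^2e^{-c_0m\xi^2}\,d\xi+\frac{4e^{-c_0m}}{\delta_0}=O(m^{-3/2}).$$

Passing to $L^1$ and summing over $c$, we obtain

$$\mathbb E\int\min\{\mu_0*\kappa_{\delta_0},\,\mu_1*\kappa_{\delta_0}\}\ge\mathbb Ee_i-O(m^{-1/4}).\tag{5}$$

**Step 2: Overlap at scale $\delta$.** Let $\chi$ equal one below $\log\tau-1$, equal zero above $\log\tau$, and be linear between. Put $\tilde\mu_b=\chi\mu_b$. By Lemma 1, this removes expected total mass at most $\mathsf a(N)+O(\log m/\sqrt m)$.

Let $\zeta$ be the autocorrelation of $\kappa_\delta-\kappa_{\delta_0}$. It is supported in $[-\delta_0,\delta_0]$, and it satisfies $\int\zeta=0$, $\|\zeta\|_1\le4$ and $\zeta(0)\le1/\delta$. The proof of Lemma 2 bounds each pair separately, so the lemma also holds for the sum restricted to $t_i=s_i=b$. Separating diagonal and off-diagonal terms gives

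$$\mathbb E\|\tilde\mu_b*(\kappa_\delta-\kappa_{\delta_0})\|_2^2\le\tau/\delta+C\delta_0=O(m^{-2}).$$

Together with (5), this yields

$$\mathbb E\int\min\{\tilde\mu_0*\kappa_\delta,\,\tilde\mu_1*\kappa_\delta\}\ge\mathbb Ee_i-\mathsf a(N)-O(m^{-1/4}).\tag{6}$$

**Step 3: Pairing.** The integral in (6) is the average, over shifts of a grid of width $\delta$, of $\sum_I\min\{\tilde\mu_0(I),\tilde\mu_1(I)\}$. Here $I$ ranges over the grid intervals. Choose a shift attaining at least the average.

Within each interval, form as many disjoint pairs of light labels with opposite bit $i$ as possible. The sum of $\min\{p(t),p(s)\}$ over these pairs is at least $e^{-\delta}$ times the integral in (6).

Apply Lemma 5 to the pairs, and consider a classifier on a quiet pair $\{t,s\}$. If it gives both clusters the same value, it errs on one of them. Otherwise it errs on both with conditional probability at least $1/(1+e^{1/m})$. In either case its conditional expected error is at least $(1-1/m)\min\{p(t),p(s)\}$.

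Pairs that are not quiet have expected total mass $O(1/m)$. Applying (3) with $M=2m$ completes the proof. ∎

## D Proof of the Upper Bound

If $N<e^{\mathsf hm/2}$, then $\mathsf a(N)$ is exponentially small and there is nothing to prove. If $N=k$, memorize the labeled clusters and extend to a bijection. Each label of probability at least $m/k$ is seen with probability at least $1-e^{-m}$, so Lemma 1 suffices.

We may therefore assume $N=n^{1/3}\ge e^{\mathsf hm/2}$ and use the learner of Section 3.2. Set

$$R=2d^2,\quad A=RBd+1,\quad r_0=Jd+d,\quad r=r_0+J(Jr_0+d),\quad \eta=e^{-\mathsf hm/4}.$$

Call $t$ *heavy* if $p(t)\ge m^5/N$. Let $I$ be the set of heavy $t$ such that $|\ell(t)-\ell(s)|>m^3/N$ for all $s\ne t$. Let $L=\{t:\ell(t)\ge\max\ell-A\}$.

Call a function on the cube *$U$-local* if it depends only on $t_U$. Under a $U$-local distribution, the bits outside $U$ are independent fair coins, independent of $T_U$. Thus a member of $\mathcal M(G)$ is $U$-local exactly when the nodes outside $U$ are fair coins and the nodes in $U$ ignore their parents outside $U$.

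### D.1 Excluding Numerical Coincidences

**Lemma 6.** *With probability $1-O(m^{-1/2})$, the following hold.*

*(i) The heavy labels outside $I$ have total mass at most $1/m$.*

*(ii) If a signed sum $\sum_l\pm\ell(s_l)$ of at most $2^R$ terms, with all $s_l\in L$, has absolute value at most $\eta$, then $\sum_l\pm F(s_l)=0$ for every $F\in V$.*

*(iii) Let $Q(\nu)=\nu(E_1)\nu(E_2)-\nu(E_3)\nu(E_4)$, where the events depend only on $t_U$ and $|U|\le r$. If $|Q(p)|\le\eta$, then $Q(\nu)=0$ for every $U$-local $\nu\in\mathcal M(G)$.*

*Proof of (i).* A heavy $t\notin I$ has a partner $s$ with $p(s)\ge m^5/(2N)$. So the mass in question is at most

$$\frac{2N}{m^5}\sum_{t\ne s}p(t)p(s)\,\mathbf 1\{|\ell(t)-\ell(s)|\le m^3/N\}.$$

Its expectation is $O(m^{-2})$ by Lemma 2 with $\chi=1$. Apply Markov's inequality.

*Proof of (ii).* We first bound the size of $L^+=\{t:\ell(t)\ge\max\ell-A-4B\}$. Let $\tilde p$ be the distribution proportional to $p^{\sqrt m}$, with entropy $H(\tilde p)$. Since $\max\tilde p\ge e^{-H(\tilde p)}$,

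$$\log|L^+|\le(A+4B)\sqrt m+H(\tilde p).$$

The chain rule gives $H(\tilde p)\le\sum_{j,c}H_{\tilde p}(T_j\mid T_{\mathrm{pa}(j)}=c)$. In each term, the conditional log-odds is $\sqrt m\,u_{j,c}$ plus a quantity not involving $u_{j,c}$. Binary entropy is integrable as a function of the log-odds, and $\rho$ is bounded. So each term has expectation $O(m^{-1/2})$, and

$$\mathbb E\log|L^+|=O(\sqrt m).\tag{7}$$

Divide $[-B,B]$ into $m$ equal intervals, and reveal the interval containing each log-odds. Let $\bar\ell$ be the log-probability computed at the midpoints, so that $|\ell-\bar\ell|\le B$. The set
$$\bar L=\{t:\bar\ell(t)\ge\max\bar\ell-A-2B\}$$
is now determined, and $L\subseteq\bar L\subseteq L^+$.

By (7), $|\bar L|^{2^R}\le\eta^{-1/4}$ with probability $1-O(m^{-1/2})$. With probability $1-O(1/m)$, every revealed interval has $\rho$-mass at least $m^{-3}$. Condition on intervals with these two properties. The log-odds are then independent with densities $O(m^3)$.

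Consider a signed sum over $\bar L$ that does not vanish on $V$. It is nonzero on the indicator of some event $\{t_{\mathrm{fa}(j)}=c\}$. Hence, as a function of the corresponding log-odds $u$, its value on $\ell$ is

$$a\log\theta(u)+b\log\theta(-u)+\text{const}$$

for integers $(a,b)\ne(0,0)$. If $a+b=0$, this has slope $a$. Otherwise its second derivative $-(a+b)\theta'(u)$ has constant sign and is bounded away from zero on $[-B,B]$.

In both cases the sum lies in $[-\eta,\eta]$ with probability $O(m^3\sqrt\eta)$. There are $O(\eta^{-1/4})$ signed sums, so a union bound proves (ii).

*Proof of (iii).* Let $c_Q$ be the supremum of $|Q(\nu)|$ over $U$-local $\nu\in\mathcal M(G)$. It depends only on the induced graph $G[U]$ and four subsets of $\{0,1\}^U$. There are finitely many such configurations, so the nonzero values of $c_Q$ are bounded below by a constant.

Fix the mechanisms outside $U$. Then $Q(p)$ is a polynomial of degree at most $2r$ in at most $r2^\Delta$ conditional probabilities. Its supremum in absolute value on the unit cube is at least $c_Q$. Indeed, giving the nodes of $U$ the mechanisms of $\nu$ produces the marginal $\nu_U$, whatever the other mechanisms are.

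Brudnyi & Ganzburg (1973) show that a nonzero polynomial $f$ of degree at most $D$ on $[0,1]^s$ satisfies

$$\operatorname{vol}\{|f|\le\eta\}\le4s\,(\eta/\sup|f|)^{1/D}.$$

The conditional probabilities have bounded densities. So, when $c_Q>0$, the event $|Q(p)|\le\eta$ has probability $O(\eta^{1/(2r)})$. Take a union bound over the $O(m^r)$ choices of $U$ and $Q$. ∎

### D.2 Proof of Theorem 1(b)

Identify clusters with their true labels. The Chernoff bound and the inequality $\mathrm{KL}(a\|b)\ge(\sqrt a-\sqrt b)^2$ for Bernoulli laws give

$$\Pr\Big(\big|\sqrt{n_t/n}-\sqrt{p(t)}\big|>m/\sqrt n\Big)\le2e^{-m^2}.$$

So the truth is a fit except with exponentially small probability. Assume this, together with the conclusions of Lemma 6. Suppose also that

$$a_*:=p\{t:p(t)\ge m^6/N\}\ge m^{-1/2}.\tag{8}$$

Let $(\lambda,G',q)$ be the returned fit. We show that $\lambda$ agrees on $I$ with an admissible permutation whose target is $G'$.

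Comparing the two fits gives $|\sqrt{q(\lambda t)}-\sqrt{p(t)}|\le2mN^{-3/2}$. With $\delta'=8m/N$, it follows that

$$|\log q(\lambda t)-\ell(t)|\le\delta'\quad\text{whenever }\max\{p(t),q(\lambda t)\}\ge1/N.\tag{9}$$

**Step 1: Extend the labeling from a neighborhood of the mode.** After flipping output bits, assume that $\lambda$ sends a mode of $p$ to $0$. By (8), this mode has probability at least $m^6/N$. One flip changes $\log q$ by at most $Bd$. So, for every $y$ of Hamming weight $|y|\le R$, inequality (9) applies at $\lambda^{-1}y$, and $\lambda^{-1}y\in L$.

The coefficient of $y^S$ in the multilinear expansion of a function $f$ is

$$c_S(f)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(\mathbf 1_{S'}).$$

For $S\notin K(G')$ we have $c_S(\log q)=0$. If also $|S|\le R$, then $|c_S(\ell\circ\lambda^{-1})|\le2^R\delta'\le\eta$. Lemma 6(ii) then gives $c_S(F\circ\lambda^{-1})=0$ for every $F\in V$. Define the linear map

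$$\Lambda F(y)=\sum_{S\in K(G')}c_S(F\circ\lambda^{-1})\,y^S,\qquad F\in V.$$

We have shown that $\Lambda F=F\circ\lambda^{-1}$ on the ball $|y|\le R$.

Put $\psi_i=\Lambda t_i$. The identities $\psi_i^2=\psi_i$ and $\Lambda t^S=\prod_{i\in S}\psi_i$, for $S\in K(G)$, hold on this ball and have degree at most $R$. By the formula for $c_S$, a multilinear polynomial of degree at most $R$ that vanishes on the ball is zero. So these identities hold on the whole cube.

Thus $\psi=(\psi_i)$ maps the cube to itself, and $\Lambda F=F\circ\psi$ for all $F\in V$. Comparing the coefficients of $\Lambda\ell$ and $\log q$, of which there are at most $2^dm$, gives

$$|\ell(\psi y)-\log q(y)|\le4^dm\delta'\qquad\text{for every }y.\tag{10}$$

For $t\in I$, inequalities (9) and (10) imply $|\ell(\psi\lambda t)-\ell(t)|\le m^3/N$. By the definition of $I$,

$$\psi(\lambda(t))=t\qquad\text{for all }t\in I.\tag{11}$$

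**Step 2: The extension is a bijection with a local inverse.** Suppose $F\in V$ is nonzero and $\Lambda F=0$. By (11), $F$ vanishes on $I$. Let $t^S$ be an inclusion-maximal monomial of $F$. On every subcube with free coordinates $S$, its coefficient survives, so $F$ is not identically zero there. Each such subcube therefore contains a label outside $I$.

Probabilities within one subcube differ by a factor of at most $e^{Bd^2}$. So any subcube containing a label counted in (8) consists of heavy labels. By Lemma 6(i), these subcubes have total mass at most $2^de^{Bd^2}/m$. This contradicts (8).

Hence $\Lambda$ is injective, and $|K(G')|\ge|K(G)|$. Since the truth is a fit, minimality forces equality. So $\Lambda$ maps onto the span of the monomials indexed by $K(G')$.

In particular, each coordinate satisfies $y_a=F_a(\psi y)$ for some $F_a\in V$. Thus $\psi$ is a bijection with inverse $\gamma=(F_a)$. By (11), $\gamma=\lambda$ on $I$. Every coordinate of $\psi$ and of $\gamma$ is Boolean of degree at most $d$, and so depends on at most $J$ variables.

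**Step 3: The fitted model contains the local members of the true model.** Let $\mathcal M'=\{q'\circ\gamma:q'\in\mathcal M(G')\}$. Let $\nu\in\mathcal M(G)$ be $U_0$-local, with $|U_0|\le r_0$. We claim that $\nu\in\mathcal M'$.

Under $\nu$, the law of $Y=\gamma(T)$ is $\nu\circ\psi$. It is $U_1$-local for some $U_1$ of size at most $Jr_0$. Fix a topological order of $G'$. Membership in $\mathcal M'$ means that each $Y_a$ is independent of its other predecessors given its parents. Since the bits outside $U_1$ are independent of everything else, it suffices to check this for predecessors in $U_1$.

Each such statement is a system of equations $Q(\nu)=0$ of the form in Lemma 6(iii). The events depend on at most $J(Jr_0+d)$ true bits. Adding $U_0$ to these bits gives a set $U$ of size at most $r$.

The equations hold for $q\circ\gamma\in\mathcal M'$. By (10), $|Q(p)|=O(m\delta')\le\eta$. Lemma 6(iii) proves the claim.

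**Step 4: The models coincide.** Let $P$ be positive and $U$-local, with $|U|\le Jd$. By (1), $\nu=\Pi(P)$ is also $U$-local. Varying one conditional probability of $\nu$ at node $j$ gives $(U\cup\mathrm{fa}(j))$-local distributions. These lie in $\mathcal M'$ by Step 3.

Both models are embedded manifolds, with their conditional probabilities as coordinates. So the tangent space of $\mathcal M(G)$ at $\nu$ is contained in that of $\mathcal M'$. Because $|K(G')|=|K(G)|$, the tie-breaking rule gives $\dim\mathcal M'\le\dim\mathcal M(G)$. The tangent spaces are therefore equal.

Hence $\nu$ is also a critical point of the log-likelihood on $\mathcal M'$, and

$$\Pi(P)=\Pi'(P)\quad\text{for all positive $U$-local $P$ with }|U|\le Jd.\tag{12}$$

Fix $t$. By (1) and (2), the ratio $\Pi(P)(t)/\Pi'(P)(t)$ equals $\prod_ZP(Z)^{e(Z)}$ for integer exponents $e(Z)$. The sets $Z$ are distinct and nonempty, and each depends on at most $Jd$ bits.

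Suppose some exponent is nonzero. Among the sets with nonzero exponent, choose $Z_0$ whose set $U$ of relevant bits is inclusion-maximal. Restrict the linear forms $P\mapsto P(Z)$ to $U$-local vectors. By (12) and unique factorization, another set $Z$ with nonzero exponent has a restricted form proportional to that of $Z_0$.

The fraction of each fiber $\{s:s_U=c\}$ that lies in $Z$ is then a fixed positive multiple of the indicator of $Z_0$. So $Z$ depends on every bit of $U$. By maximality it depends on no other bit, which forces $Z=Z_0$. This is a contradiction.

Thus $\Pi=\Pi'$ on all positive vectors. Their images $\mathcal M(G)$ and $\mathcal M'$ are equal, so $\gamma$ is admissible with target $G'$.

**Conclusion.** Under (8), Lemma 6(i) gives $\mathrm{Acc}\ge p(I)\ge a_*-1/m$. If (8) fails, then $\mathrm{Acc}\ge a_*-m^{-1/2}$ trivially. Accounting for the exceptional events and applying Lemma 1,

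$$\mathbb E\,\mathrm{Acc}\ge\mathbb Ea_*-O(m^{-1/2})\ge\mathsf a(N)-O(\log m/\sqrt m).$$

Finally, (8) holds with probability at least $\mathbb Ea_*-m^{-1/2}$. Lemma 3 then gives the statement about the graph. ∎
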